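# STEP-SIZE THRESHOLDS FOR EXACT DIFFUSION AND GRADIENT TRACKING IN MINIMAX PROBLEMS WITHOUT CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact Diffusion (ED) and gradient tracking (GT) are designed to imitate centralized gradient descent-ascent, which diverges on bilinear games for all positive constant step sizes. We show that both can converge on such games, provided that the agents hold different couplings and the steps are *large* enough. For ED with high-dimensional Gaussian couplings of scale $b$ on a ring of $K$ agents, we find the exact threshold, $\mu_x\mu_yb^2=K/((K-1)(K-2))$. When heterogeneity is weak, ED can diverge for every pair of step sizes, while GT converges on a class of nonlinear problems that includes nonconvex-nonconcave ones. On a family with condition number $\kappa$, GT contracts at rate $1-\Omega((1-\lambda)/\kappa)$, where $\lambda$ is the mixing rate, and no tuning of ED beats $1-\mathcal O(1/\kappa^2)$. The usual ranking of the two strategies on sparse networks can therefore be reversed by an unbounded factor.

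***Index Terms*—** Decentralized minimax optimization, exact diffusion, gradient tracking, heterogeneity, random matrices

## 1. INTRODUCTION

We study $K\ge2$ agents that seek a stationary point of
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y).\tag{1}$$
Cai, Alghunaim and Sayed [1, 2] combined ED [3] with STORM momentum [4] for this problem. On sparse networks, their bounds improve on those for GT [5]. The experiment in [1] uses a ring and the risks
$$J_k(x,y)=\tfrac12\mathbb E(\boldsymbol a_k^\top x)^2+y^\top B_kx-\tfrac\nu2\|y\|^2,\tag{2}$$
where the couplings $B_k$ are independent Gaussian matrices.

The guarantees in [1, 2] disappear as $\nu\to0$, and one would expect the algorithms to fail too. Centralized simultaneous gradient descent-ascent (GDA) needs order $\kappa^2$ iterations on strongly-convex-strongly-concave problems and diverges on bilinear ones [6]. Decentralized analyses accordingly either assume curvature [7] or add an optimistic or extragradient step [8, 9, 10]. They treat disagreement among the agents as an error to be bounded. In (2), however, each agent rotates its iterate differently, and averaging the results dissipates energy. This suggests the following question.

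**Q: When the curvature in (2) is removed, can differences among the couplings replace it, and does ED then keep its advantage over GT?**

The answer is yes to the first part and no to the second. Our contributions are: 1) a sharp step-size threshold above which the unmodified algorithm of [1] solves (2) with both quadratic terms deleted; 2) a lower bound for ED under weak heterogeneity, valid for all hyperparameters; and 3) a global convergence theorem for plain GT on heterogeneous nonlinear problems, with complexity linear in $\kappa$.

The mechanism resembles amplitude death in coupled oscillators [11]. In centralized games, GDA can also be stabilized by partial curvature [12] or added friction [13]. Our proofs borrow the primal-dual view of bias correction from [14] and weighted small-gain estimates from [15].

**Notation.** Let $z=\mathrm{col}\{x,y\}$, $F_k=\mathrm{col}\{\nabla_xJ_k,-\nabla_yJ_k\}$ and $F=\frac1K\sum_kF_k$. Network vectors $\mathcal Z=\mathrm{col}\{z_k\}$ carry the norm $\|\mathcal Z\|^2=\frac1K\sum_k\|z_k\|^2$, and $K\times K$ matrices act on them blockwise. The subscripts $c$ and $\perp$ denote the centroid and the zero-mean part. We write $\dagger$ for the pseudoinverse and $\jmath=\sqrt{-1}$. The symbol $\lesssim$ hides absolute constants.

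## 2. ALGORITHMS

### 2.1. The gradient estimator

Agent $k$ has an unbiased stochastic version $F_k(z;\boldsymbol\xi)$ of $F_k(z)$. It starts from an average $m_{k,0}$ over $b_0$ samples and runs STORM:
$$m_{k,i}=(1-\beta)[m_{k,i-1}-F_k(z_{k,i-1};\boldsymbol\xi_{k,i})]+F_k(z_{k,i};\boldsymbol\xi_{k,i}).$$
Put $\mathcal M_i=\mathrm{col}\{m_{k,i}\}$, $\mathcal F(\mathcal Z)=\mathrm{col}\{F_k(z_k)\}$ and $\mathcal N_i=\mathcal M_i-\mathcal F(\mathcal Z_i)$. By induction $\mathbb E\mathcal N_i=0$, and $\mathcal N_i=0$ for exact gradients. For additive noise of variance $\sigma^2$, the error $\mathcal N_i$ is an exponential average of the noise, so $\mathbb E\|\mathcal N_i\|^2\le(\beta+1/b_0)\sigma^2$.

### 2.2. Network representation

Let $W$ be the combination matrix, and let $\Gamma=\mathrm{diag}(\mu_xI,\mu_yI)$ act at each agent. Set $\mathcal Z_{-1}=\mathcal Z_0=\mathbb 1\otimes z_0$ and $\mathcal M_{-1}=0$. For $i\ge0$, the two strategies are
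$$\text{ED:}\quad\mathcal Z_{i+1}=2W\mathcal Z_i-W\mathcal Z_{i-1}-W\Gamma(\mathcal M_i-\mathcal M_{i-1}),\tag{3}$$
$$\text{GT:}\quad\mathcal Z_{i+1}=2W\mathcal Z_i-W^2\mathcal Z_{i-1}-W^2\Gamma(\mathcal M_i-\mathcal M_{i-1}).\tag{4}$$
Recursion (3) is Algorithm 1 of [1]. Recursion (4) is adapt-then-combine GT [2, 5] with the tracker eliminated.

Given a zero $z^\star$ of $F$, define
$$\mathcal E_i=\mathcal Z_i-\mathbb 1\otimes z^\star,\qquad\mathcal D_i=\mathcal Z_{\perp,i},\qquad\mathcal F^\star=\mathcal F(\mathbb 1\otimes z^\star).$$

## 3. THEORETICAL RESULTS

### 3.1. Assumptions

**Assumption 1 (Network).** *$W$ is symmetric, primitive, doubly stochastic and positive definite.*

This assumption is in force throughout. Denote the eigenvalues of $W$ by $\lambda_0=1,\lambda_1,\dots,\lambda_{K-1}$, and let $\lambda=\max_{m\ge1}\lambda_m$. Define
$$\delta=1-\lambda,\quad A=W^{-1},\quad\Lambda=A-I,\quad q_m=\frac{1-\lambda_m}{\lambda_m},\quad\tau=\frac1K\sum_{m\ge1}\frac1{q_m}.$$
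The *ring* has an odd number of agents, self-weights $1/2$ and neighbor weights $1/4$. For the ring, $q_m=\tan^2(\pi m/K)$ and $\tau=(K-1)(K-2)/(3K)$.

The next two assumptions are used only for GT.

**Assumption 2 (Costs).** *Each $F_k$ is $L$-Lipschitz. There are a zero $z^\star$ of $F$ and $\nu,\rho\ge0$ such that, for all $k$ and $z$,*
$$\langle F_k(z)-F_k(z^\star),z-z^\star\rangle\ge\nu\|z-z^\star\|^2-\rho\|F(z)\|^2.$$

Convex-concave local costs satisfy this inequality with $\rho=0$. The case $\rho>0$ is an agent-wise form of the weak Minty condition [16], and it allows nonconvex-nonconcave costs.

**Assumption 3 (Heterogeneity).** *For some $h>0$ and all $z,z'$,*
$$\big\|(\delta\Lambda^\dagger)^{3/2}[\mathcal F(\mathbb 1\otimes z)-\mathcal F(\mathbb 1\otimes z')]\big\|\ge h\|z-z'\|.$$

This is a *lower* bound on heterogeneity, weighted toward the slowly mixing directions. Since $\|\Lambda^\dagger\|\le1/\delta$, we have $h\le L$.

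### 3.2. Main results

Below, "generic data" means Lebesgue-almost every choice of $z_0$ and of the linear terms in the costs. Expectations are over the gradient noise only.

**Theorem 1 (Threshold for ED).** *Let $J_k=y^\top B_kx$ plus linear terms, where the $B_k\in\mathbb R^{d\times d}$ have independent $N(0,b^2/d)$ entries. Fix $W$ and $b,\mu_x,\mu_y>0$, and put $\gamma=\mu_x\mu_yb^2\tau$. There is an absolute $c>0$ such that the following hold with probability tending to one as $d\to\infty$.*

*(a) On any network, if $\gamma<1/3$, then ED diverges: $\limsup_i\|\mathbb E\mathcal E_i\|^{1/i}>1$ for generic data.*

*(b) On the ring, suppose that $\gamma>1/3$ and $\mu_x\mu_yb^2\le c$, that is,*
$$\frac K{(K-1)(K-2)}<\mu_x\mu_yb^2\le c.\tag{5}$$
*Then $\mathbb E\mathcal E_i\to0$ geometrically for all data.*

With exact gradients, part (b) gives last-iterate convergence of every agent to the saddle point. It needs no curvature and no separation of time scales. The interval (5) widens as the ring grows, whereas exact averaging would reproduce centralized GDA and diverge.

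In Theorem 1 the differences among the $B_k$ dominate their mean. For the opposite regime, suppose that $W$ has an eigenvector $(e^{\jmath\phi_k})_k$ with eigenvalue $\lambda$. This holds for rings, tori and hypercubes with translation-invariant weights. Define
$$\Omega_k=\begin{bmatrix}\cos\phi_k&\sin\phi_k\\\sin\phi_k&-\cos\phi_k\end{bmatrix},\qquad B_k=\mathrm{diag}(I_2+\eta\Omega_k,\ \eta\Omega_k),$$
$$J_k=\tfrac\nu2\|x\|^2+y^\top B_kx-\tfrac\nu2\|y\|^2+\text{linear terms},\qquad0\le\nu\le1.\tag{6}$$
When $\nu=0$, keep only the first block of $B_k$. The saddle point is then unique in all cases.

**Theorem 2 (Lower bound for ED).** *There are absolute constants $\eta\in(0,1/2)$ and $C$ such that, on (6), for all $\mu_x,\mu_y>0$, all $\beta,b_0$ and generic data, ED satisfies*
$$\limsup_i\|\mathbb E\mathcal E_i\|^{1/i}\ge1-C\nu^2.$$
*If $\nu=0$, the left side is strictly larger than one.*

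**Theorem 3 (Convergence of GT).** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1–3 hold, and run GT with $\mu_x=\mu_y=\mu$, where*
$$C\delta^{3/2}/h\le\mu\le c\,\delta h/L^2.\tag{7}$$
*Put $R^2=\|z_0-z^\star\|^2+\mu^2\|\mathcal F^\star\|^2/\delta^2$.*

*(a) If gradients are exact and $\rho\le c\mu^3h^2/\delta^3$, then*
$$\sum_{i\ge0}\frac1K\sum_k\|F(z_{k,i})\|^2\lesssim\frac{\delta^3R^2}{\mu^4h^2},\qquad\sum_{i\ge0}\|\mathcal D_i\|^2\lesssim\frac{R^2}\delta.$$

*(b) If $\rho=0$ and $\nu>0$, then*
$$\mathbb E\|\mathcal E_T\|^2\lesssim(1+\mu\nu/4)^{-T}R^2+\nu^{-2}\sup_i\mathbb E\|\mathcal N_i\|^2.$$

The interval (7) is nonempty once $\delta$ is below a constant times $(h/L)^4$. Under Assumption 3, this can be arranged on any graph. Replacing $W$ by $I-\epsilon(I-W)$ multiplies $\delta$ by $\epsilon$ and does not decrease $h$.

At the largest step in (7), part (a) tolerates $\rho$ of order $h^5/L^6$, with no factor of $\delta$. With exact gradients and $\kappa=L/\nu$, part (b) gives
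$$\mathcal O\Big(\frac Lh\cdot\frac\kappa\delta\log\frac1\varepsilon\Big)\ \text{rounds}.$$
This is linear in $\kappa$, against $\kappa^2$ for centralized GDA [6]. When $h$ is of order $L$, it also improves the $\kappa/\delta^2$ bound for optimistic GT [8]. The bounds in [8] need no heterogeneity, however, and reach $\kappa/\sqrt\delta$ with accelerated multi-round gossip.

**Corollary 1 (Reversal).** *Consider (6) with exact gradients, generic data and $\delta$ below an absolute constant. If $\nu>0$, GT converges at rate $1-\Omega(\delta/\kappa)$, while no tuning of ED beats $1-\mathcal O(1/\kappa^2)$. If $\nu=0$, GT converges and every tuning of ED diverges.*

*Proof.* Assumption 2 holds with $L=2$ and $\rho=0$. Each $\Omega_k$ is orthogonal, and $\sum_\ell W_{k\ell}\Omega_\ell=\lambda\Omega_k$. Hence Assumption 3 holds with $h=\eta\lambda^{3/2}$. Apply Theorems 2 and 3. □

This is consistent with [1], which compares sublinear upper bounds over the nonconvex-PL class.

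## 4. PROOFS

### 4.1. The modes of Exact Diffusion

Suppose that each $F_k$ is affine with Jacobian $H_k$, and that $\sum_kH_k$ is invertible. Rescale iterates by $\Gamma^{-1/2}$ and fields by $\Gamma^{1/2}$, and let $\mathcal H=\mathrm{diag}_k(\Gamma^{1/2}H_k\Gamma^{1/2})$. For complex $\omega\ne1$, write
$$t=\omega-1,\qquad\theta=\omega^2/t,\qquad P(\omega)=tI+\theta\Lambda+\mathcal H.$$
Call $\omega$ a *mode* if $P(\omega)$ is singular.

**Lemma 1.** *If all modes satisfy $|\omega|<1$, then $\mathbb E\mathcal E_i\to0$ geometrically. If $\omega$ is a mode, then $\limsup_i\|\mathbb E\mathcal E_i\|^{1/i}\ge|\omega|$ for generic data.*

*Proof.* Since $\mathbb E\mathcal N_i=0$, recursion (3) shows that $\widehat{\mathcal E}=\sum_{i\ge0}\omega^{-i}\mathbb E\mathcal E_i$ satisfies
$$tP(\omega)\widehat{\mathcal E}=\omega(t\mathcal E_0-\mathcal F^\star).\tag{8}$$
Divide the centroid row by $t$. At $\omega=1$ the left side becomes the invertible map $v\mapsto((\mathcal Hv)_c,\Lambda v)$, and the right side stays finite. So every pole of the rational function $\widehat{\mathcal E}$ is a mode, which proves the first claim.

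If the limit superior is below the modulus of a mode $\omega$, then (8) holds at $\omega$. A left null vector of $P(\omega)$ then annihilates $t\mathcal E_0-\mathcal F^\star$. This is a nontrivial linear condition on the data, because $\mathcal E_0$ and $\mathcal F^\star$ range over all consensus and all zero-mean vectors, respectively. □

From $\theta=2+t+1/t$ and $2\operatorname{Re}t=|\omega|^2-1-|t|^2$, we obtain for real $Q$
$$2\operatorname{Re}(t+\theta Q)=(3-|t|^2)Q-|t|^2+(|\omega|^2-1)\big(1+Q+Q/|t|^2\big).\tag{9}$$
If $Q\ge0$ and $\operatorname{Re}(t+\theta Q)=0$, it follows that $\operatorname{Re}t\le0$ and
$$\operatorname{sign}(|\omega|-1)=\operatorname{sign}\big(|t|^2-(3-|t|^2)Q\big).\tag{10}$$
When $\mathcal H$ is skew-symmetric and $P(\omega)v=0$, this applies to $Q=v^*\Lambda v/v^*v$. A mode is therefore stable exactly when it carries enough disagreement.

### 4.2. Proof of Theorem 1

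Let $s^2=\mu_x\mu_yb^2$ and $G_k=B_k/b$. The blocks of $\mathcal H$ are $s\begin{bmatrix}0&G_k^\top\\-G_k&0\end{bmatrix}$. We use two sets of known facts as $d\to\infty$.

* **(F1)** [17, 18] In probability, $\|G_k\|\to2$ and the singular values of $G_k$ follow the quarter-circle law. The variable $d\,\sigma_{\min}(G_k)$ is tight. On a given subspace of dimension at most $\epsilon d$, with probability tending to one, $|\|G_ku\|-1|\le2\sqrt\epsilon$ for all unit $u$.
* **(F2)** [19] The norm of any polynomial in the $G_k$ and $G_k^\top$ converges almost surely to its norm at a free circular family $(c_k)$. As usual, this extends to matrix coefficients. One may take $c_k=l_k+l_k'^*$, where the $l_k,l_k'$ are Fock-space creation operators, which are isometries with mutually orthogonal ranges.

We work on the event $\max_k\|G_k\|\le3$. In Steps 1 and 2, constants may depend on $W$ and $s$ but not on $d$.

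**Step 1: modes near one.** Write $\mathcal H$ in a real orthonormal eigenbasis of $W$. The blocks $\mathcal H_{m0}$, $0\le m<K$, are independent. Each is distributed as $K^{-1/2}$ times an original block. Put
$$N=\sum_{m\ge1}\mathcal H_{m0}^\top\mathcal H_{m0}/q_m.$$
For small $t$, the rows $m\ge1$ of $Pv=0$ give $v_m=-t\mathcal H_{m0}v_0/q_m+\mathcal O(t^2)v_0$. The remaining row becomes
$$[\mathcal H_{00}+t(I+N)+\mathcal O(t^2)]v_0=0,\tag{11}$$
with an analytic remainder. Normalizing $\|v_0\|=1$, we get $Q=|t|^2(v_0^*Nv_0+\mathcal O(|t|))$.

Fix a small $\epsilon>0$. If $|t|\le\epsilon$, then $\|\mathcal H_{00}v_0\|=\mathcal O(\epsilon)$. So $v_0$ lies within $\mathcal O(\sqrt\epsilon)$ of the spectral subspace of $\mathcal H_{00}$ for eigenvalues of modulus at most $\sqrt\epsilon$. This subspace is independent of the blocks that define $N$. By (F1), with probability tending to one, it has dimension $\mathcal O(\sqrt\epsilon)d$, and all such modes satisfy
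$$Q=|t|^2\big(\gamma+\mathcal O(\epsilon^{1/4})\big).$$
For $\epsilon$ small enough, (10) shows that these modes have $|\omega|>1$ if $\gamma<1/3$, and $|\omega|<1$ if $\gamma>1/3$.

**Step 2: such a mode exists.** The matrix $H'=(I+N)^{-1/2}\mathcal H_{00}(I+N)^{-1/2}$ is skew-symmetric. Its singular values are within constant factors of those of $\mathcal H_{00}$. Take a large constant $M$. By (F1), with probability as close to one as we wish, $H'$ has an eigenvalue of modulus below $M/d$ and only $o(d)$ eigenvalues of modulus below $3M/d$.

Some $r\in[M/d,2M/d]$ is therefore at distance much larger than $r^2$ from all the moduli. On $|t|=r$, the smallest singular value of the normal matrix $H'+tI$ dominates the remainder in (11). By the argument principle, the matrix in (11) is singular for some $|t|<r$. This $t$ is nonzero, since $\mathcal H_{00}$ is almost surely invertible. Step 1 and Lemma 1 now prove (a).

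**Step 3: the other modes on the ring.** Write $\operatorname{avg}$ for the average over $0\le m<K$.

**Lemma 2.** *Assume (5). For every $\omega\ne1$ with $|\omega|\ge1$, there is $\xi\in\mathbb C$ such that the numbers $g_m=1/(t+\theta q_m+\xi)$ are finite and*
$$\xi=s^2\operatorname{avg}g_m,\qquad\chi\triangleq s^2\operatorname{avg}|g_m|^2<1.\tag{12}$$

We prove the lemma in Section 4.3. In the limit (F2), $\mathcal H$ becomes $s(\mathcal L-\mathcal L^*)$, where $\mathcal L=\mathrm{diag}_k\begin{bmatrix}0&l_k'\\-l_k&0\end{bmatrix}$. Every circulant $K\times K$ matrix $X$ satisfies $\mathcal L^*X\mathcal L=(\operatorname{tr}X/K)I$.

Let $G=((t+\xi)I+\theta\Lambda)^{-1}$. Then (12) gives a factorization of the kind used in [20]:
$$tI+\theta\Lambda+s(\mathcal L-\mathcal L^*)=(I-s\mathcal L^*G)\,G^{-1}(I+sG\mathcal L).$$
Since $\|sG\mathcal L\|^2=\|s\mathcal L^*G\|^2=\chi<1$, the limit of $P(\omega)$ is invertible.

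Truncating the Neumann series gives a polynomial $p$ with $\|I-pP(\omega)\|<1/2$ in the limit. By (F2), the random matrix $P$ is then eventually invertible on a neighborhood of $\omega$ that does not depend on $d$. The modes are bounded uniformly in $d$. Compactness therefore excludes all modes with $|\omega|\ge1$ and $|t|\ge\epsilon$. Step 1 and Lemma 1 now prove (b). □

### 4.3. Proof of Lemma 2

For real $t>s$, the first equation in (12) has a solution in $[0,s]$, and $\chi\le s^2/t^2<1$. Solutions with $\chi<1$ continue locally in $\omega$, because $1+s^2\operatorname{avg}g_m^2\ne0$. They obey $|\xi|\le s$ and $|g_m|\le\sqrt K/s$, so their limits are solutions with $\chi\le1$. The set $\{|\omega|\ge1,\ \omega\ne1\}$ is connected. It thus suffices to exclude solutions with $\chi=1$.

Suppose that $\chi=1$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $c\to0$. By (5), both $s$ and $1/K$ are $o(1)$.

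**Step 1: consequences of $\chi=1$.** The numbers $p_m=s^2|g_m|^2/K$ sum to one. Let $Q=\sum_mp_mq_m$. Equation (12) reads $\bar\xi=t+\theta Q+\xi$, so
$$t+\theta Q=-2\jmath\operatorname{Im}\xi.\tag{13}$$
The number $a=t/\omega$ satisfies $|a-1|\le1$, and hence $\operatorname{Re}a\ge|a|^2/2$. Therefore
$$|a|^3/2\le|a+\jmath\sqrt Q|\,|a-\jmath\sqrt Q|=|t+\theta Q|/|\theta|\le2s|a|.$$
It follows that $t=o(1)$. By (10) and $|\omega|\ge1$,
$$Q\le\frac{|t|^2}{3-|t|^2},\qquad-\frac{|t|^2}2\le\operatorname{Re}t\le0.\tag{14}$$

Define $w$ by $\xi=-t-\theta w$. Then $w=o(1)$ and $g_m=1/(\theta(q_m-w))$. We have $1\le\operatorname{Re}\theta\le2$, $\operatorname{Im}\theta=(1-|t|^{-2})\operatorname{Im}t$ and $|\operatorname{Im}t|=(1+o(1))|t|$. The imaginary part of (13) thus gives
$$\operatorname{Re}w=\frac12\Big(Q+\frac{|t|^2}{1-|t|^2}\Big)+\mathcal O(|t||w|).\tag{15}$$
With (14), this implies
$$Q\le(\tfrac12+o(1))|w|,\qquad\operatorname{Re}w\ge-o(1)|w|.\tag{16}$$

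**Step 2: $|w|$ is smaller than $q_1$.** Write $w=\tan^2\varphi$, with $\varphi=\varphi_1+\jmath\varphi_2=o(1)$. Put
$$u=\sin^2\varphi,\qquad\delta_m=\sin^2(\pi m/K),\qquad N_r=\operatorname{avg}\frac{\delta_m^r}{|\delta_m-u|^2}.$$
Since $p_m$ is proportional to $(1-\delta_m)^2/|\delta_m-u|^2$, we have $Q\ge(N_1-N_2)/N_0$. Expanding $|\delta_m-u|^2$ gives $N_2\le1+2|u|N_1$. Moreover, $N_1\ge\operatorname{avg}\delta_m/(\delta_m+|u|)^2$, which tends to infinity as $K\to\infty$ and $u\to0$. Hence $Q\ge(1-o(1))N_1/N_0$.

The product $\prod_m(\sin^2\varphi-\delta_m)$ is a constant multiple of $\sin^2K\varphi$. Its logarithmic derivative gives
$$\operatorname{avg}\frac1{u-\delta_m}=\frac{\cot K\varphi}{\sin\varphi\cos\varphi}.$$
The imaginary part of this expression is $-N_0\operatorname{Im}u$. After multiplication by $u$, the imaginary part is $-N_1\operatorname{Im}u$. Also, $\cot K\varphi$ is a positive multiple of $\psi\varphi_1-\jmath\varphi_2$, where
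$$\psi=\frac{\sin2K\varphi_1}{2K\varphi_1}\Big/\frac{\sinh2K\varphi_2}{2K\varphi_2}\in[-\tfrac14,1].$$
Both $\tan\varphi$ and $\sin\varphi\cos\varphi$ have the form $(1+o(1))\varphi_1+\jmath(1+o(1))\varphi_2$, with real error factors. Therefore
$$\frac{N_1}{N_0}=|w|\Big(\frac{1-\psi}{1+\psi}+o(1)\Big).$$
This extends by continuity to $\varphi_1\varphi_2=0$.

The first inequality in (16) now forces $\psi\ge1/3-o(1)$. Since $\sin x/x\le1/(2\pi)$ for $x\ge\pi$, we get $2K|\varphi_1|<\pi$. The second inequality gives $\varphi_2^2\le(1+o(1))\varphi_1^2$. Thus
$$|w|\le(1+o(1))\frac{\pi^2}{2K^2}\le0.51\,q_1.$$

**Step 3: contradiction.** The smallest positive eigenvalue $q_1$ is double, so
$$Q\ge q_1(1-p_0)\ge\frac{2q_1|w|^2}{2|w|^2+|q_1-w|^2}\ge\frac{|w|^2}{2q_1}.$$
By (14), $|w|=o(1)|t|$. Then (15) yields $\operatorname{Re}w\ge(\frac12-o(1))|t|^2$, and so $|w|^2\le2q_1Q\le\frac32q_1\operatorname{Re}w$.

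For $m\ge1$ it follows that $|q_m-w|^2\le q_m(q_m-\frac12\operatorname{Re}w)$. Hence
$$\operatorname{avg}\frac{q_m}{|q_m-w|^2}\ge\tau+\frac{\operatorname{Re}w}{Kq_1^2}\ge\tau(1+4|t|^2),$$
where the last step uses $\tau\le K/3$, $q_1\lesssim K^{-2}$ and $1/K=o(1)$. Finally, $|\omega|^2\le1+|t|^2$ and $\gamma>1/3$ give
$$Q=\frac{s^2|t|^2}{|\omega|^4}\operatorname{avg}\frac{q_m}{|q_m-w|^2}\ge\gamma|t|^2\frac{1+4|t|^2}{(1+|t|^2)^2}>\frac{|t|^2}{3-|t|^2}.$$
This contradicts (14). □

### 4.4. Proof of Theorem 2

By Lemma 1, it suffices to exhibit a suitable mode. Let $\mu=\sqrt{\mu_x\mu_y}$, $q=\delta/\lambda$ and $p=\nu\max(\mu_x,\mu_y)$. We choose a small absolute $\epsilon$, then $\eta$ as a small multiple of $\epsilon^2$, and then $C=6/\eta^2$.

Let $e_1=(1,0)^\top$. In each block of (6), the orthonormal vectors $\mathbb 1\otimes e_1$ and $\mathrm{col}\{\Omega_ke_1\}$ span an invariant subspace. On it, $\Lambda=\mathrm{diag}(0,q)$ and $\mathrm{diag}_k(\Omega_k)$ acts as $X=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

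**Second block ($\nu>0$).** Pair the consensus coordinate of $x$ with the disagreement coordinate of $y$. The roots of
$$(t+\mu_x\nu)(t^2+q\omega^2+\mu_y\nu t)+\mu^2\eta^2t$$
are modes. This cubic is positive at $t=0$ and negative at $t=-\mu_x\nu$, so there is a mode in $(1-\mu_x\nu,1)$. Its roots in $\omega$ sum to $1-\mu_x\nu+\lambda(2-\mu_y\nu)\le3-\mu_x\nu$. If $\mu_x\nu\ge6$, one of them has modulus at least one.

The same holds with $x$ and $y$ exchanged. We are therefore done unless $\min(\mu_x,\mu_y)>C\nu$ and $p\le6$. In that case
$$p\le\mu^2/C,\qquad p\le\sqrt{6\mu^2/C}=\eta\mu.\tag{17}$$
These bounds also hold when $\nu=0$.

**First block.** Here $P$ is unitarily equivalent to $\mathrm{diag}(P_+,P_-)+E$, where
$$P_\pm=tI+\theta\Lambda\mp\jmath\mu(I+\eta X),\qquad\|E\|\le p.$$
Write $t=\jmath\mu(1+u)$, and scale $\eta X$ and $E$ by a homotopy parameter in $[0,1]$. At parameter zero, $u=0$ is a mode with $|\omega|>1$. We will find $r\le9\epsilon$ such that $\sigma_{\min}(P_\pm)>p$ on the boundary of $\{|u|<r,\ |\omega|>1\}$ throughout the homotopy. The argument principle then keeps a mode in this region.

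*The circle $|u|=r$.* At parameter zero, the four diagonal entries of $(1+u)P_\pm/(\jmath\mu)$ have the form
$$(1+u\mp1)(1+u)+(a_0+a_1u)^2,\qquad a_0,a_1\in\mathbb C.$$
The first summand is one of two fixed quadratics with nonzero discriminant, while the second has zero discriminant. Each sum therefore has a coefficient of modulus $\gtrsim1$.

There are at most eight roots in total. Some $r\in\{\epsilon,2\epsilon,\dots,9\epsilon\}$ is at distance at least $\epsilon/2$ from all their moduli. Factoring shows that each polynomial has modulus $\gtrsim\epsilon^2$ on $|u|=r$. Our choice of $\eta$ then gives $\sigma_{\min}(P_\pm)>\eta\mu\ge p$ along the homotopy.

*The arc $|\omega|=1$, $|u|\le r$.* Here $|t|^2=2\mu\operatorname{Im}u$, so $\mu=\mathcal O(\epsilon)$ and $\theta=(1+\mathcal O(\epsilon))/(\jmath\mu)$. Suppose that $\|P_\pm v\|\le p$ for a unit vector $v$, and let $Q=v^*\Lambda v$. Dividing $v^*P_\pm v$ by $\jmath\mu$ shows that $Q/\mu^2$ equals $\mathcal O(\epsilon)$ or $2+\mathcal O(\epsilon)$. By (9), $\operatorname{Re}(v^*P_\pm v)/\mu^2$ is then $-\frac12+\mathcal O(\epsilon)$ or $\frac52+\mathcal O(\epsilon)$. Both contradict (17). □

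### 4.5. Proof of Theorem 3

**Step 1: an energy identity.** Let
$$\mathcal G_i=\mathcal M_i-\mathcal F^\star,\qquad\mathcal V_i=\mathcal Z_i-\mathcal Z_{i-1},\qquad\mathcal U_i=\mu\Lambda^\dagger\mathcal F^\star+\Lambda\sum_{0\le j<i}\mathcal E_j.$$
Multiplying (4) by $A^2$ and summing over time gives
$$A^2\mathcal E_{i+1}-\mathcal E_i+\Lambda\mathcal U_{i+1}=-\mu\mathcal G_i.\tag{18}$$
Define $V_i=\|A\mathcal E_i\|^2+\|\mathcal U_i\|^2$, so that $V_0\le R^2$. Take the inner product of (18) with $2\mathcal E_i$ and use $\mathcal U_{i+1}-\mathcal U_i=\Lambda\mathcal E_i$:
$$V_{i+1}-V_i=-2\mu\langle\mathcal G_i,\mathcal E_i\rangle-\langle\mathcal D_i,(4\Lambda+3\Lambda^2)\mathcal D_i\rangle+\|A\mathcal V_{i+1}\|^2.\tag{19}$$
The last term is what makes centralized GDA diverge. We show that, summed over time, the middle term dominates it.

**Step 2: motion forces disagreement.** Let $\alpha=1$ in case (a) and $\alpha=1+\mu\nu/4$ in case (b). For sequences indexed by $i\ge0$, put $|a|_T^2=\sum_{i=0}^T\alpha^i\|a_i\|^2$. We may set $\mathcal N_T=0$, since it does not affect $\mathcal Z_0,\dots,\mathcal Z_T$.

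Let $S$ be the delay, $(Sa)_i=a_{i-1}$ with $(Sa)_0=0$. Put $\Delta=I-S$, and let $\mathsf R=(I-WS)^{-1}$ on zero-mean sequences. Since $\alpha\le1+\delta/2$, geometric series in each eigenspace of $W$ give
$$\|\mathsf R\|\lesssim1/\delta,\qquad\|(I-W)\mathsf R\|\lesssim1,\qquad|\mathsf R\iota a|_T\lesssim\|a\|/\sqrt\delta,\tag{20}$$
where $\iota a=(a,0,0,\dots)$. Also $\|\Delta\mathsf R\|\lesssim1$, because $\Delta\mathsf R=I-S(I-W)\mathsf R$.

Choose $n=\lfloor c_1/(\mu L)\rfloor$, with $c_1$ a small absolute constant and $c\ll c_1$. By (7), $n$ is at least a large multiple of $L/(h\delta)\ge1/\delta$. Moreover, $\|S^j\|\lesssim1$ for $j\le n+1$. Define
$$e=\sqrt n\,\|\mathcal F(\mathcal Z_0)\|+|\mathcal N|_T,\qquad Y=|\Lambda^{1/2}\mathcal D|_T,\qquad\Theta=\mu^2h^2/\delta^3\ge C^2.$$

Recursion (4) splits into
$$\mathcal V_c=-\mu S\mathcal M_c,\qquad\mathcal D=-\mu W^2\mathsf R^2S\Delta\mathcal M_\perp.\tag{21}$$
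The sequence $\Delta\mathcal M$ is the sum of $\iota\mathcal F(\mathcal Z_0)$, $\Delta\mathcal N$, and a sequence bounded termwise by $L\|\mathcal V_i\|$. Hence (20) and (21) give
$$|A\Delta\mathcal D|_T\lesssim\frac{\mu L}\delta|\mathcal V|_T+\mu e,\qquad|(I-S^j)\mathcal V_c|_T\lesssim c_1|\mathcal V|_T+\mu e\quad(j\le n).\tag{22}$$

Let $\Sigma=I+S+\dots+S^{n-1}$. Then $(S\Sigma\mathcal V_c)_i=z_{c,i-1}-z_{c,i-1-n}$, where $z_{c,j}=z_0$ for $j<0$. Average the second bound in (22) over $1\le j\le n$ and add the first:
$$|A\mathcal V|_T\lesssim\frac1n|S\Sigma\mathcal V_c|_T+c_1|\mathcal V|_T+\mu e.\tag{23}$$

The vector $\mathcal M_j$ differs from $\mathcal F(\mathbb 1\otimes z_{c,j})$ by at most $L\|\mathcal D_j\|+\|\mathcal N_j\|$ for $j\ge0$. For $j<0$ we have $\mathcal M_j=0$, and the difference has norm $\|\mathcal F(\mathcal Z_0)\|$. Assumption 3 therefore yields
$$h|S\Sigma\mathcal V_c|_T\lesssim|(\delta\Lambda^\dagger)^{3/2}S\Sigma\Delta\mathcal M|_T+LY/\sqrt\delta+e.$$
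Since $I-WS=W(\Lambda+\Delta)$ and $\Sigma\Delta=I-S^n$, relation (21) gives
$$-\mu S\Sigma\Delta\mathcal M_\perp=\Sigma\Lambda^2\mathcal D+(I-S^n)(2\Lambda+\Delta)\mathcal D.$$
Using (22), $n\ge1/\delta$ and $\mu L\le\delta$, we obtain
$$h|S\Sigma\mathcal V_c|_T\lesssim\frac{n\delta^{3/2}}\mu Y+\frac L\delta|\mathcal V|_T+e.$$

Substitute this into (23). The coefficient of $|\mathcal V|_T\le|A\mathcal V|_T$ is $\mathcal O(c_1+c/c_1)$, so that term can be absorbed. With $c_1$ now fixed, $|A\mathcal V|_T\lesssim Y/\sqrt\Theta+(\mu L/h)e$. Since $\|\mathcal F(\mathcal Z_0)\|\le L\|z_0-z^\star\|+\|\mathcal F^\star\|\lesssim\delta R/\mu$, we conclude that
$$|A\mathcal V|_T^2\lesssim\frac{Y^2+R^2}\Theta+\frac{\mu^2L^2}{h^2}|\mathcal N|_T^2.\tag{24}$$

**Step 3: part (a).** Let $\Phi=\sum_{i<T}\frac1K\sum_k\|F(z_{k,i})\|^2$. By (21), the Lipschitz property, (24) and $\mu^2L^2/\delta\le1/\Theta$,
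$$\mu^2\Phi\lesssim|\mathcal V_c|_T^2+\mu^2L^2Y^2/\delta\lesssim(Y^2+R^2)/\Theta.$$
Sum (19) over $i<T$. Assumption 2 and $\|\Lambda^{1/2}\mathcal D_T\|^2\le V_T/2$ give
$$Y^2\le R^2+|A\mathcal V|_T^2+2\mu\rho\Phi\le R^2+\mathcal O(C^{-2}+c)(Y^2+R^2).$$
Thus $Y^2\lesssim R^2$ and $\Phi\lesssim R^2/(\mu^2\Theta)$, uniformly in $T$. Together with $|\mathcal D|_T^2\le Y^2/\delta$, this proves (a).

**Step 4: part (b).** Multiplying (18) by $W^2\Lambda$ gives
$$\mathcal U_{i+2}-2W\mathcal U_{i+1}+W^2\mathcal U_i=-\mu W(I-W)\mathcal G_i,\qquad\mathcal U_1=\mathcal U_0.$$
Its solution is
$$\mathcal U=[I+S(I-W)\mathsf R]\mathsf R\iota\,\mathcal U_0-\mu WS^2(I-W)\mathsf R^2\mathcal G_\perp.$$
By (20) and $\|\mathcal G_i\|\le L\|\mathcal E_i\|+\|\mathcal N_i\|$,
$$|\mathcal U|_{T-1}^2\lesssim R^2/\delta+c^2|\mathcal E|_{T-1}^2+|\mathcal N|_T^2/L^2.\tag{25}$$

Assumption 2 gives $-2\mu\langle\mathcal G_i,\mathcal E_i\rangle\le-\mu\nu\|\mathcal E_i\|^2+(\mu/\nu)\|\mathcal N_i\|^2$. Multiply (19) by $\alpha^{i+1}$ and sum over $i<T$:
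$$\alpha^TV_T+\mu\nu|\mathcal E|_{T-1}^2+\sum_{i<T}\alpha^i\langle\mathcal D_i,(4\Lambda+3\Lambda^2)\mathcal D_i\rangle\le R^2+\frac{\mu\nu}4\sum_{i<T}\alpha^iV_i+|A\mathcal V|_T^2+\frac{2\mu}\nu|\mathcal N|_T^2.$$
Expand $V_i=\|\mathcal E_i\|^2+\langle\mathcal D_i,(2\Lambda+\Lambda^2)\mathcal D_i\rangle+\|\mathcal U_i\|^2$. Using (25), $\nu\le L$ and $\mu\nu\le c\delta$, we absorb the terms in $\mathcal E$ and $\mathcal D$ on the left. This leaves
$$\tfrac12\alpha^TV_T+Y^2\le|A\mathcal V|_T^2+\mathcal O\big(R^2+(\mu/\nu)|\mathcal N|_T^2\big).$$

Condition (7) implies $\delta\le h/L$, and hence $\mu^2L^2/h^2\le\mu/\nu$. Applying (24) with $C$ large gives $\alpha^TV_T\lesssim R^2+(\mu/\nu)|\mathcal N|_T^2$. Now use $\|\mathcal E_T\|^2\le V_T$, take expectations and sum the geometric series. □

## 5. CONCLUSIONS

Disagreement among agents can replace curvature in bias-corrected descent-ascent once the step size exceeds a threshold. For ED on the Gaussian ring, that threshold is exactly $\mu_x\mu_yb^2\tau=1/3$. GT can exploit much weaker heterogeneity, and this can make it faster than every tuning of ED by a factor of order $\kappa(1-\lambda)$.

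Theorem 1 is asymptotic in the dimension, and its sufficiency part is proved only for the ring. Theorem 3 does not cover the whole nonconvex-PL class, and we have not optimized its constants. It remains open which other graphs make the condition $\gamma>1/3$ sufficient at small step sizes.
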